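# The Order in Which to Serve What Users Want: Feed Sequencing under Inconsistent Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kleinberg, Mullainathan and Raghavan model a user who may keep consuming content after she has stopped wanting it. Their platform chooses one distribution of content for the whole session. We ask in what *order* a platform that knew its user would serve the content. We assume throughout that the content is valuable enough that a user who still wants more never leaves.

For one user and any compact content manifold, an engagement-maximizing feed never decreases in moreishness. For one user and two sources of different moreishness, a utility-maximizing feed opens with a possibly empty run of the more moreish source, and from then on spreads that source as evenly as possible at some rate. We give a formula for this rate. The formula extends to finite populations with common spans, under two explicit inequalities. Finally, we classify the aperiodic optima for one user, two such sources and rational parameters. The irrational rates that occur are exactly the quadratic irrationals in $(0,1)$ whose conjugates lie outside $(0,1)$.

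## 1 Introduction

A feed is a list, and platforms put great effort into ordering it. The model of Kleinberg, Mullainathan and Raghavan (2022), henceforth KMR, explains why a well-meaning platform can choose the wrong content. Each item has a *value* $v$ to the user's deliberate self (system 2). It has a *span* $q$, the chance that system 2 wants more afterwards. It also has a *moreishness* $p$, the chance that her impulsive self (system 1) moves on to the next item regardless. KMR draw all items in a session from one distribution, so order plays no part in their analysis.

Their image of a party host shows why it might. Suppose the host knows her guest's tastes perfectly, and the guest really does prefer chips to salad. She still cannot see when he becomes full. A full guest keeps eating while chips keep arriving, and a course of salad gives him a chance to stop.

Each further course of chips therefore makes it likelier that the guest at the table is full. To a host who wants him to keep eating, this is a reason to bring more chips. To a host who wants him to be happy, it is a reason to bring salad. But a guest who stays after the salad is probably still hungry, so she should then go back to chips.

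**The present work: Choosing the order of a feed.** We make this reasoning exact. All of our results assume that values are high enough that a user never leaves while she wants more (condition (A) below).

1. For one user and any compact content manifold, moreishness never decreases along an engagement-maximizing feed (Theorem 3.1).
2. For one user and two sources of different moreishness, a utility-maximizing feed is a run of the more moreish source followed by a *balanced* sequence (Theorem 4.2). In such a sequence, any two windows of equal length differ in composition by at most one item.
3. The rate of interleaving solves an explicit equation (Theorem 5.1). This holds for finite populations with common spans, under two inequalities on each user's parameters. Users may disagree about which source is more moreish.
4. In the setting of item 2 with rational parameters, an optimal feed is eventually periodic unless its rate is a quadratic irrational with conjugate outside $(0,1)$. Every such rate occurs (Theorem 6.1).

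**Implications of our results.** Feeds that grow more compulsive as a session goes on are often explained by habit formation or by a platform's learning. Here they arise for a user whose parameters are fixed and known, because the users who remain late in a session are disproportionately those who would like to leave. The same selection leads a benevolent platform to interleave, although the user has no taste for variety. In particular, sorting sources by a score can be far from optimal even when the platform knows exactly what its user wants.

## 2 A Model of Ordered Feeds

**The user.** A *content manifold* $\mathcal M$ is a compact set of triples $\omega=(p,q,v)$ with $p,q\in(0,1)$. A *feed* is a sequence $w=w_1w_2\cdots$ in $\mathcal M$, known to the user. We normalize her outside option to 1 per item.

The user starts out *interested*. An item costs her 1, and gives her $v$ if she is interested. Two independent events follow:

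- An interested user stays interested with probability $q$. Otherwise she is *sated* for the rest of the session.
- With probability $p$, system 1 makes her consume the next item. Otherwise system 2 decides, and a sated user leaves.

Suppose that an interested user always stays. Let $S(w)$ be her expected utility and $T(w)$ her expected session length. Let $L(w)$ be the expected session length of a sated user who is about to consume $w_1$. With $c=(1-q)p$,

$$
\begin{aligned}
L(\omega w)&=1+pL(w),\\
S(\omega w)&=v-1-cL(w)+qS(w),\\
T(\omega w)&=1+cL(w)+qT(w).
\end{aligned}\tag{1}
$$

For constant feeds these give KMR's formulas. All three functions are continuous in the product topology, so maximizers exist. We assume throughout that

$$
\frac{v-1}{1-q}\ \ge\ \frac{p}{1-p_{\max}}\qquad\text{for all }(p,q,v)\in\mathcal M,\tag{A}
$$

where $p_{\max}$ is the largest moreishness in $\mathcal M$. For a single source, this is KMR's participation condition. Since $L\le 1/(1-p_{\max})$, it gives $S(w)\ge0$ for every feed. Staying is therefore optimal for an interested user at every step.

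**The platform.** During a session the platform observes only whether the user is still present. Any policy, including an independent mixture of sources, is thus a lottery over feeds and can do no better than the best feed.

Let $x_t$ be the odds that a user who is about to consume item $t+1$ is sated. We call it the *state*. Then $x_0=0$ and $x_t=f_{w_t}(x_{t-1})$, where

$$f_\omega(x)=\frac{px+c}{q}.$$

Put $U_x(w)=S(w)-xL(w)$. By (1),

$$U_x(\omega w)=v-1-x+q\,U_{f_\omega(x)}(w).\tag{2}$$

Hence every tail of a utility-maximizing feed maximizes $U_x$ at the state $x$ where it begins. The same holds for engagement, with $T+xL$ in place of $U_x$ and $1+x$ in place of $v-1-x$.

## 3 Optimization over Feeds: Basic Results

### 3.1 Two illustrative examples

**Example 1: Interleaving raises utility.** Let source 0 be $(0,\,0.9,\,1)$ and source 1 be $(0.5,\,0.9,\,1.1)$. (We take the limiting value $p=0$ to simplify the arithmetic.) Each source alone gives utility 0. A block of one source followed by the other forever gives less than $0.1$. Drawing source 1 independently with probability $\rho$ gives $\rho(1-\rho)/(2-\rho)\le3-2\sqrt2\approx0.172$. The feed $1010\cdots$ gives $0.05/0.19\approx0.263$.

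**Example 2: Escalation raises engagement.** Take sources $(0.9,\,0.9,\,v)$ and $(0.91,\,0.1,\,v)$ with $v$ large. The constant feeds give $T=19$ and $T\approx11.2$. Under the first source, the state grows without bound. The second has larger $L$, so a late enough switch to it raises engagement above 19.

### 3.2 Engagement-maximizing feeds

The direction of the switch in Example 2 is general.

**Theorem 3.1.** *Assume (A). Along every feed that maximizes $T$, moreishness is nondecreasing and span is nonincreasing.*

*Proof.* By (1), $T(\omega w)-L(\omega w)=q\,(T(w)-pL(w))\ge q\,(T(w)-L(w))$. Iterating gives $T\ge L$. Thus $T(\omega w)$ is strictly increasing in both $p$ and $q$, and an optimal feed uses no item that is dominated in these two coordinates. Among the items it uses, equal moreishness implies equal span. If $p>p'$, then $q<q'$, and so $f_\omega>f_{\omega'}$.

The function $V(x)=\max_w\,(T(w)+xL(w))$ is convex, with right derivative $V'\ge1$. The item used at state $x$ maximizes $qV(f_\omega(x))$, whose right derivative in $x$ is $pV'(f_\omega(x))$. This derivative is strictly larger for the more moreish of two used items. Hence the item used at a larger state is at least as moreish.

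We have $x_1>x_0$. If $x_t>x_{t-1}$, then $w_{t+1}$ is at least as moreish as $w_t$, and so $x_{t+1}\ge f_{w_t}(x_t)>f_{w_t}(x_{t-1})=x_t$. The theorem follows by induction. ∎

## 4 Optimization over Feeds: Structural Characterization

We now maximize utility, with two sources $(p_i,q_i,v_i)$, $i\in\{0,1\}$. Feeds are binary words. Define

$$
\delta=p_1-p_0,\qquad \kappa=c_1(q_0-p_0)-c_0(q_1-p_1),\qquad r_i=p_i/q_i,
$$

$$
D=(v_1-1)(1-q_0)-(v_0-1)(1-q_1)-c_1+c_0 .
$$

To interpret $\kappa$, let $o_i=\frac{p_i}{1-p_i}\big/\frac{q_i}{1-q_i}$. Under source $i$ alone, this is the ratio of unwanted items to wanted items after the first. We have $\kappa=q_0q_1(1-p_0)(1-p_1)(o_1-o_0)$. When the spans are equal, $\kappa$ has the sign of $\delta$.

### 4.1 The effect of exchanging two items

Direct calculation gives, for every tail $u$,

$$
U_x(10u)-U_x(01u)=D-\delta x+\kappa L(u),\qquad
f_1(f_0(x))-f_0(f_1(x))=\frac{\kappa}{q_0q_1},\tag{3}
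$$

and also $L(10u)-L(01u)=\delta$.

Draw a feed as a lattice path from $(0,0)$, stepping right for 0 and up for 1. Its *diagram* $Y(w)\subseteq\mathbb N^2$, where $\mathbb N=\{0,1,\dots\}$, is the set of cells under the path. That is, $(i,j)\in Y(w)$ if the $(j+1)$st 1 appears and is preceded by at most $i$ zeros.

Diagrams are exactly the subsets of $\mathbb N^2$ closed under moving right and down. The feed is recovered by playing 1 at the point $m$ if and only if $m\in Y$. Changing $01$ to $10$ at the point $m$ adds the single cell $m$.

For $e=(i,j)$, write $p^e=p_0^ip_1^j$, and likewise $q^e$ and $r^e$. Let $\mathbf 1=(1,1)$ and $E=\{(i,j):i,j\ge1\}$.

**Lemma 4.1.** *There are absolutely summable numbers $h_m$ such that, for every diagram $Y$,*

$$
L(Y)=\frac1{1-p_0}+\delta\sum_{m\in Y}p^m,\qquad
S(Y)=S(\emptyset)+\sum_{m\in Y}h_m+\kappa\delta\sum_{\substack{m,\;m+e\in Y\\ e\in E}}q^mp^{e-\mathbf 1}.
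$$

*Proof.* Suppose the path reaches $m=(i,j)$. By (3), an earlier change from $01$ to $10$ at $m-e$ lowers the state at $m$ by $\kappa p^{e-\mathbf 1}q^{-e}$. Starting from state $y$, the state at $m$ is therefore

$$
f_1^jf_0^i(y)-\kappa\sum_{m-e\in Y}p^{e-\mathbf 1}q^{-e}
\;=\;f_0^if_1^j(y)+\kappa\sum_{m-e\notin Y}p^{e-\mathbf 1}q^{-e},\tag{4}
$$

where both sums run over $e\in E$ with $e\le m$. Set

$$h_m=q^m\Big(D+\frac{\kappa}{1-p_0}-\delta f_1^jf_0^i(0)\Big).$$

These numbers are summable, because $q^mf_1^jf_0^i(0)\le(i+j)\eta^{i+j}$ with $\eta=\max(p_0,p_1,q_0,q_1)$.

Adding the cell $m$ raises $L$ by $\delta p^m$. So the difference between the two sides of the first identity is unchanged by exchanges. It is also continuous, and it vanishes at $0^\infty$. Exchanges move a feed with finitely many 1s arbitrarily close to $0^\infty$, and such feeds are dense. The difference therefore vanishes everywhere.

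By (2), (3), (4) and the first identity, adding $m$ raises $S$ by

$$h_m+\kappa\delta\sum_{e\in E:\,m+e\in Y}q^mp^{e-\mathbf 1}+\kappa\delta\sum_{e\in E:\,m-e\in Y}q^{m-e}p^{e-\mathbf 1}.$$

The right side of the second identity rises by the same amount, and the same argument applies. ∎

Utility is thus a quadratic function of the diagram, and it is supermodular when $\kappa\delta\ge0$.

### 4.2 Utility-maximizing feeds

A word is *balanced* if the numbers of 1s in any two factors (contiguous blocks) of equal length differ by at most one. We use three standard facts (Lothaire, 2002, Section 2.1):

- An unbalanced word has factors $0u0$ and $1u1$ for some finite word $u$.
- An infinite balanced word has a limiting frequency of 1s, its *rate*. The rate is rational if and only if the word is eventually periodic.
- A balanced word of irrational rate $\rho$ has the same factors as $(\lfloor(n+1)\rho\rfloor-\lfloor n\rho\rfloor)_{n\in\mathbb Z}$, and as the corresponding word with ceilings.

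**Theorem 4.2.** *Assume (A) and $p_0<p_1$. Every utility-maximizing feed is a possibly empty run of 1s followed by a balanced word. If $\kappa\le0$ or $p_0\ge q_0$, it is $1^\infty$ or has the form $1^k0^\infty$.*

*Proof.* **Case 1: $\kappa\le0$.** We have $o_1\le o_0$ and

$$f_i(x)-x=(1-p_i)\big(o_i(1+x)-x\big).$$

So $f_1\le f_0$ on the interval $I=\{x\ge0:f_0(x)>x\}$. This interval contains 0, and both maps send it into itself.

The function $V=\max_wU_x(w)$ is convex, with $V'\le-1$. By (2), the advantage of playing 1 over playing 0 has right derivative $p_1V'(f_1(x))-p_0V'(f_0(x))$, which is negative on $I$. Playing 0 raises the state, so every 0 is followed by a 0.

**Case 2: $\kappa>0$.** Let $Y$ be optimal at state $x$, and $Y'$ at state $x'>x$. By Lemma 4.1,

$$0\ \ge\ U_x(Y\cup Y')+U_{x'}(Y\cap Y')-U_x(Y)-U_{x'}(Y')\ \ge\ (x'-x)\,\delta\sum_{m\in Y'\setminus Y}p^m .$$

Therefore

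$$Y'\subseteq Y.\tag{5}$$

An optimal feed without the factor $01$ already has the required form, so take one containing $01$. By (5), applied to the cell $(0,0)$, there is a threshold $\xi$ such that this feed plays 1 only at states $\le\xi$ and 0 only at states $\ge\xi$.

The factor $01$ forces $f_0(\xi)\le\xi$. Hence $p_0<q_0$ and $\xi>0$, and the feed begins with 1. Its first 0 is played at a state in $[\xi,f_1(\xi)]$. Since the maps are affine, $f_1(x)\ge x$ on $[0,\xi]$ and $f_0(x)\le x$ on $[\xi,\infty)$. So the state remains in $[f_0(\xi),f_1(\xi)]$ from the first 0 onward.

Suppose this part of the feed contains both $0u0$ and $1u1$. After the first letter of $0u0$, the state is at most $f_0(f_1(\xi))$. After the first letter of $1u1$, it is at least $f_1(f_0(\xi))$, which is strictly larger by (3). Reading $u$ preserves the strict inequality. The feed then plays 0 at the smaller state and 1 at the larger, a contradiction. ∎

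The theorem also covers some continuous manifolds. If $\mathcal M$ is a line segment with a common span, then $S$ is affine in each item, so some optimal feed uses only the two endpoints. This includes the closed pieces of KMR's Example 3 that satisfy our assumptions.

## 5 Extending the Model to a Population

How often should each source appear? We answer this for a platform that serves one feed to finitely many types of user, and maximizes $\sum_\theta\pi_\theta S_\theta$ with weights $\pi_\theta>0$. The types share the spans $q_0,q_1$, but each has its own $p_0,p_1,v_0,v_1$. We suppress the index $\theta$ on these parameters, and assume that each type satisfies

$$\text{(A)},\qquad p_0<q_0,\qquad \kappa\delta>0.\tag{B}$$

If $q_0=q_1$, the last inequality says only that $p_0\ne p_1$, so types may disagree about which source is more moreish. For a single user, (B) covers every case in which Theorem 4.2 allows interleaving.

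The state now has one coordinate per type, and the threshold argument no longer applies. Lemma 4.1, however, can be summed over types. For $e=(i,j)$, let $s(e)=j/(i+j)$. Define

$$
\mu=\sum_\theta\pi_\theta\Big(D+\frac{\kappa}{1-p_0}-\frac{\delta c_0}{q_0-p_0}\Big),\qquad
F(\rho)=\sum_\theta\pi_\theta\frac{\kappa\delta}{p_0p_1}\sum_{\substack{e\in E\\ s(e)\le\rho}}(r^e-p^e).
$$

The number $\mu$ measures the net appeal of source 1, and is affine and increasing in each $v_1$. The function $F$ does not involve the values. Its terms are positive, and it may be infinite. Let $N_t$ be the number of 1s among the first $t$ items.

**Theorem 5.1.** *Assume common spans and (B). If $0<\mu<F(1)$, there is a unique $\rho\in(0,1)$ with*

$$F(\rho-)\le\mu\le F(\rho).$$

*Along every optimal feed, $N_t-\rho t$ is bounded. Moreover, every type has*

$$p_0^{1-\rho}p_1^{\rho}<q_0^{1-\rho}q_1^{\rho}.\tag{6}$$

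*If $\mu\le0$ then $N_t/t\to0$, and if $\mu\ge F(1)$ then $N_t/t\to1$.*

We prove this in Appendix A. Since $F$ increases only by jumps at the rationals, the optimal rate is a devil's staircase in $\mu$. Every rational rate in $(0,1)$ satisfying (6) is optimal on an interval of values, and these intervals have full measure in $(0,F(1))$.

Inequality (6) is a ceiling that does not depend on the values or the weights. However valuable source 1 is, its long-run rate never makes any type's geometric-mean moreishness exceed the geometric-mean span.

## 6 When the Best Feed Never Repeats

We return to a single user. Irrational rates require values in a set of measure zero, and one might expect rational parameters to avoid that set. They need not, and we can say exactly which rates they produce.

A *Sturm number* is a quadratic irrational in $(0,1)$ whose algebraic conjugate lies outside $(0,1)$ (Allauzen, 1998). For example, $1/\sqrt2$ is a Sturm number and $(5+\sqrt5)/10$ is not.

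**Theorem 6.1.** *Consider one user and two sources with rational parameters, $p_0\ne p_1$, and (A).*

1. *Every utility-maximizing feed is eventually periodic or has a rate that is a Sturm number.*
2. *For every Sturm number $\rho$, there is such an instance in which every utility-maximizing feed has rate $\rho$.*

We prove the first part in Appendix B. Both parts use the fact that sums over rational cones are rational. For $e=(i,j)\in E$ with $r_0<1$ and $r^e<1$, summing row by row gives

$$
\sum_{n\in E,\ s(n)\le s(e)}r^n=\frac{1}{(1-r_0)(1-r^e)}\sum_{b=1}^{j}r_0^{\lceil bi/j\rceil}r_1^b.\tag{7}
$$

*Proof of part 2.* Put $\alpha=\rho/(1-\rho)$. Its conjugate $\alpha'$ is negative. Since $\alpha$ has an eventually periodic continued fraction, some $M\in SL_2(\mathbb Z)$ has eigenvectors $(1,\alpha)$ and $(1,\alpha')$, with eigenvalues $\lambda>1$ and $1/\lambda$. Given $(p_0,p_1)$, define $r$ by $r^{Me}=p^e$ for all $e$, and let $q_i=p_i/r_i$.

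First take real $p_0,p_1\in(0,1)$ with $p_0p_1^{\alpha'}=1$. Then $p_0\ne p_1$, $r_i=p_i^{1/\lambda}$ and $q_i=p_i^{1-1/\lambda}$. The ratio $o_i$ equals $(z^{1-1/\lambda}-1)/(z-1)$ at $z=1/p_i$, which is strictly increasing in $p_i$ by concavity. So $0<p_i<q_i<1$ and $\kappa\delta>0$. These conditions are open, so we may move $p_0,p_1$ to nearby rationals. Then $r_i$ and $q_i$ are rational too.

Let $C$ be the set of lattice points in the open cone spanned by $(1,0)$ and $(1,\alpha)$. Because $\alpha'<0<\alpha$, the vector $M(1,0)$ is $\lambda^{-1}(1,0)$ plus a positive multiple of $(1,\alpha)$. It therefore lies in $C$, and $MC\subset C$. Hence

$$
\frac{p_0p_1}{\kappa\delta}F(\rho)=\sum_{e\in C}r^e-\sum_{e\in MC}r^e=\sum_{e\in E,\ s(e)\le s(M(1,0))}r^e,\tag{8}
$$

which is rational by (7). Choose rational $v_0,v_1$ with $\mu=F(\rho)$. Adding $t(1-q_i)$ to each $v_i$ leaves $\mu$ unchanged, and gives (A) for a large integer $t$. Theorem 5.1 completes the proof. ∎

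In the simplest case we can write down the whole feed.

**Proposition 6.2.** *For the sources $(\frac14,\frac12,\frac32)$ and $(\frac12,\frac12,2)$, the unique utility-maximizing feed is $11$ followed by the Fibonacci word $0100101001001\cdots$.*

*Proof.* The $n$th letter of the Fibonacci word is $\lfloor(n+1)\rho\rfloor-\lfloor n\rho\rfloor$, with $\rho=(3-\sqrt5)/2$. Here (B) holds, $\delta=\frac14$, $\kappa=\frac1{16}$, $\mu=\frac1{12}$ and $r=(\frac12,1)$. With $M(i,j)=(2i+j,\,i+j)$, equations (7) and (8) give $F(\rho)=\frac18\cdot\frac23=\mu$. So any optimal feed is a run of 1s followed by a balanced word of rate $\rho$.

By the third fact in Section 4.2, this word contains $\tilde u10u$ and $\tilde u01u$ for every prefix $u$ of the Fibonacci word, where $\tilde u$ is $u$ reversed. In particular it contains $00101$ and $00100$.

Let $\xi$ be the feed's threshold. We have $f_0(x)=x/2+1/4$ and $f_1(x)=x+1/2$. Reading $0010$ sends $x$ to $x/8+11/16$, and all states lie in $[0,\xi+1/2]$. Hence $11/16\le\xi\le6/7$. The feed thus opens with $11$ and reaches the state 1, which lies strictly between $f_0(f_1(\xi))$ and $f_1(f_0(\xi))$.

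As $u$ grows, the states after the two occurrences of $\tilde u$ approach each other. They lie on either side of $\xi$, so both tend to $\xi$. For long $u$, there are therefore states on both sides of 1 with optimal continuations that begin with $u$. By (5), the continuation from state 1 begins with $u$ as well. ∎

## 7 Related Work

The user model is KMR's. Anwar, Dhillon and Schoenebeck (2025) optimize recommendations for tempted users, in a model where a locally greedy rule is optimal. Saig and Rosenfeld (2023) study breaks as a way to sustain engagement. Hébert and Zhong (2022) and Calvano et al. (2024) study dynamic content selection under other models of the user. We know of no earlier treatment of optimal order in KMR's model.

Balanced sequences are known to be optimal elsewhere. They appear in queueing (Hajek, 1985; Altman, Gaujal and Hordijk, 2003), in matrix products (Bousch and Mairesse, 2002), and in lattice gases, where devil's staircases also arise (Hubbard, 1978; Bak and Bruinsma, 1982). Those results concern long-run averages. The closest discounted result is that of Dance and Silander (2019), who obtain threshold policies and mechanical words for scalar Kalman filtering. In our problem the discount depends on the action, and Theorem 5.1 allows a state of any finite dimension. The comparison in (5) follows Topkis (1978), and the passage from a threshold to a balanced word is classical.

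The sums in $F$ are Hecke–Mahler series, and the cancellation in (8) is their functional equation, which goes back to Mahler (1929). A single such series with irrational slope takes transcendental values at nonzero algebraic points of convergence (Loxton and van der Poorten, 1977). Laurent and Nogueira (2021) use this to show that injective, non-surjective two-piece affine maps with algebraic parameters have rational rotation number. Their theorem does not decide our question, because the optimal threshold need not be algebraic.

We need instead to know when a *difference* of two series is rational. Relations among values for quadratic slopes were studied by Masser (1999) and Pellarin (2006). Appendix B starts from an arbitrary slope and proves that it must be quadratic. Its use of Diophantine approximation on a truncated power series follows the approach of Corvaja and Zannier (2005).

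## 8 Conclusion

Engagement and utility disagree about order as well as content. In the settings above, maximizing engagement never lowers moreishness within a session, while maximizing utility can call for a regular alternation with a computable rate.

Three limits remain. Condition (A) excludes manifolds on which some feeds drive an interested user away. Our utility results concern two sources. For populations, we determine the rate and bound the deviation from it, but we do not prove that the feed is balanced, and the bound may be large relative to a typical session.

## A Deferred Proof: The Optimal Rate

*Proof of Theorem 5.1.* Call $\rho\in(0,1)$ *admissible* if (6) holds for every type. Since $r_0<1$, the admissible rates form a nonempty open interval starting at 0. On it, $F$ is finite, strictly increasing and right-continuous, with $F(0+)=0$. At an inadmissible rate $F(\rho-)=\infty$, because the terms just below the ray $s=\rho$ do not tend to zero. Also $F(1-)=F(1)$. This gives the existence, uniqueness and admissibility of $\rho$.

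The remaining assertions follow from two claims about an optimal feed and any admissible $\rho$:

- (a) If $\mu\le F(\rho)$, then $N_t-\rho t$ is bounded above.
- (b) If $\mu\ge F(\rho-)$, then $N_t-\rho t$ is bounded below.

We write $S$ for the weighted sum of utilities.

**Ordering the cells.** Let $\ell(i,j)=j-\rho(i+j)$. Order $\mathbb Z^2$ by increasing $\ell$. Break ties by decreasing $i+j$ for (a), and by increasing $i+j$ for (b). This order $\prec$ is translation invariant. Put $C=\{e\in E:e\prec0\}$. Summing the terms of $F$ over $C$ gives a number $F_C$, equal to $F(\rho)$ for (a) and to $F(\rho-)$ for (b).

For $m\in\mathbb N^2$, both $H_m=\{n\in\mathbb N^2:n\prec m\}$ and $H_m\cup\{m\}$ are diagrams. Let $g_m=S(H_m\cup\{m\})-S(H_m)$, and let $x_m$ be a type's state when the path of $H_m$ reaches $m$. By (3) and Lemma 4.1,

$$
q^{-m}g_m=\sum_\theta\pi_\theta\Big(D+\frac\kappa{1-p_0}-\delta x_m+\kappa\delta\sum_{e\in C}p^{e-\mathbf 1}\Big).\tag{9}
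$$

**A two-sided reference path.** The points $n\in\mathbb Z^2$ with $m+(1,0)\preceq n\prec m+(0,1)$ form a two-sided path through $m$, which steps up exactly when $n\prec m$. Up to translation, it does not depend on $m$. On it, $\ell$ varies by at most 1. So any $t$ consecutive steps compose to an affine map of slope $O\big((r_0^{1-\rho}r_1^\rho)^t\big)$. The infinite past therefore determines a state at each point of this path, and these *reference states* are bounded.

Let $x_\infty$ be the reference state at $m$, and put $x_0^*=c_0/(q_0-p_0)$. Apply the right side of (4) to the last $t$ steps before $m$. As $t\to\infty$ we have $f_0^if_1^j(y)\to x_0^*$, because $r_0^i\max(1,r_1)^j$ decays exponentially. Thus

$$x_\infty=x_0^*+\kappa\sum_{e\in C}p^{e-\mathbf 1}q^{-e},$$

and (9) becomes

$$q^{-m}g_m=\mu-F_C+\sum_\theta\pi_\theta\,\delta\,(x_\infty-x_m).\tag{10}$$

**The sign of the last term.** Let $x_1^*=\lim_kf_1^k(0)$. It equals $c_1/(q_1-p_1)$ if $p_1<q_1$, and $\infty$ otherwise. The difference $x_1^*-x_0^*$ has the sign of $\kappa$, which is the sign of $\delta$.

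Each $f_i$ moves a state toward $x_i^*$ without passing it, so the reference states lie between $x_0^*$ and $x_1^*$. They are bounded, and runs of equal letters on the reference path have bounded length. Hence they lie in a compact subset of the open interval between $x_0^*$ and $x_1^*$.

If $\ell(m)>1$, the path of $H_m$ begins with $1^k$ for some $k\ge\ell(m)-1$, joins the reference path there, and follows it to $m$. For large $k$, the state $f_1^k(0)$ lies on the $x_1^*$ side of every reference state. The later maps are increasing, so $\delta(x_\infty-x_m)<0$. If $\ell(m)$ is very negative, the path begins with a long run of 0s, and the inequality is reversed in the same way.

There are finitely many types. By (10), there is a constant $B$ such that $g_m<0$ whenever $\ell(m)>B$ in case (a), and $g_m>0$ whenever $\ell(m)<-B$ in case (b).

**Comparison with an optimal diagram $Y$.** In Lemma 4.1 every pair of cells has a nonnegative coefficient. Charge each pair to its later member under $\prec$. Then $g_m$ is the linear coefficient of $m$ plus the coefficients of all pairs charged to $m$.

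For (a), let $Z=\{m\in Y:\ell(m)>B\}$. Then $Y\setminus Z$ is a diagram. Every pair in $Y$ that meets $Z$ is charged to a member of $Z$, so

$$S(Y)-S(Y\setminus Z)\le\sum_{m\in Z}g_m .$$

Optimality forces $Z=\emptyset$.

For (b), let $Z=\{m\in\mathbb N^2\setminus Y:\ell(m)<-B\}$. Then $Y\cup Z$ is a diagram containing every pair charged to a member of $Z$, so

$$S(Y\cup Z)-S(Y)\ge\sum_{m\in Z}g_m .$$

Again $Z=\emptyset$.

After $t$ items, the feed is at a point where $\ell=N_t-\rho t$. In case (a) it plays 0 whenever this exceeds $B$. In case (b) it plays 1 whenever this is below $-B$. Both claims follow. ∎

## B Deferred Proof: Irrational Rates

We use two theorems of Evertse (1984, Theorems 1 and 2), specialized to $\mathbb Q$. Fix a finite set $\Sigma$ of primes. A *unit* is a nonzero rational built from these primes, with either sign. For a nonzero integer $z$, let $[z]$ be its largest positive divisor with no prime factor in $\Sigma$. A list of numbers is *nondegenerate* if no nonempty sublist sums to zero.

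- **(E1)** For each $N$ and $\varepsilon>0$ there is $\gamma>0$ such that every nondegenerate list of integers $z_1,\dots,z_N$ satisfies $|\sum z_i|\prod[z_i]\ge\gamma\max|z_i|^{1-\varepsilon}$.
- **(E2)** Up to scaling, only finitely many lists of $N$ units sum to zero while no proper nonempty sublist does.

*Proof of Theorem 6.1, part 1.* Sturm numbers are preserved by $\rho\mapsto1-\rho$, so we may assume $p_0<p_1$. Take an optimal feed that is not eventually periodic. By Theorem 4.2, (B) holds and the feed's rate $\rho$ is irrational. By Theorem 5.1, $F(\rho)=\mu$ and (6) holds. Hence

$$\sum_{n\in E,\ s(n)<\rho}(r^n-p^n)\in\mathbb Q.\tag{11}$$

We must show that $\alpha=\rho/(1-\rho)$ is quadratic with a negative conjugate. Write $|n|$ for the sum of the coordinates of $n$. There is $\nu>0$ such that $p^n<r^n\le2^{-\nu|n|}$ whenever $s(n)$ is close to $\rho$.

**Step 1: The partial quotients of $\alpha$ are bounded.** Let $e_k$ be the pair (denominator, numerator) of the $k$th convergent of $\alpha$. For large $k$, set

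$$Z_k=(1-r^{e_k})(1-p^{e_k})\sum_n(r^n-p^n)>0,$$

where $n$ runs over the points of $E$ with $s(n)$ strictly between $s(e_k)$ and $\rho$.

Up to sign, this sum is the difference between (11) and the corresponding sum over a rational cone. That cone sum is given by (7), less the geometric series along $e_k$ when $s(e_k)>\rho$. So there is a fixed integer $d$ such that $d^{|e_k|}Z_k$ is an integer. We take $d$ divisible by every prime occurring in $p_0,p_1,r_0,r_1$, and let $\Sigma$ be its set of prime factors.

Each $n$ in the sum is a combination of $e_k$ and $e_{k+1}$ with positive integer coefficients. Therefore

$$d^{-|e_k|}\le Z_k=O\big(2^{-\nu|e_{k+1}|}\big).$$

So $|e_{k+1}|/|e_k|$ is bounded, and hence so are the partial quotients.

**Step 2: An expansion in monomials.** Take $k$ even, so that $s(e_k)<\rho$. Define $\beta_k$ by $(1,\alpha)\propto\beta_ke_k+e_{k+1}$. It is the reciprocal of a complete quotient of $\alpha$. Pass to a subsequence on which $\beta_k\to\beta$ and $|e_{k+1}|/|e_k|\to\tau$. Both limits are positive and irrational, because each has an infinite continued fraction whose entries are among the bounded partial quotients of $\alpha$.

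Put $A=r^{e_k}$, $B=r^{e_{k+1}}$, $A'=p^{e_k}$ and $B'=p^{e_{k+1}}$. The points summed in $Z_k$ are $ie_k+je_{k+1}$ with $j\ge1$ and $i>j\beta_k$. Hence

$$
Z_k=\sum_{j\ge1}\Big(A^{i_j}B^j-A'A^{i_j}B^j-A'^{\,i_j}B'^{\,j}+AA'^{\,i_j}B'^{\,j}\Big),\qquad i_j=\lceil j\beta_k\rceil.\tag{12}
$$

For each fixed $j$, we eventually have $i_j=\lceil j\beta\rceil$.

By a diagonal argument, we may assume that each monomial in $A,B,A',B'$ with integer exponents is either eventually constant in $k$ or takes each value only finitely often. Let $\Gamma$ be the group of these monomials modulo the eventually constant ones, written additively. It is finitely generated and torsion-free, and we regard it as a lattice in $\Gamma\otimes\mathbb R$. Denote the four generators by $\mathbf a,\mathbf b,\mathbf a',\mathbf b'$.

The limit of $-|e_k|^{-1}\log_2(\text{monomial})$ defines a linear functional $\sigma$. It satisfies

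$$\sigma(\mathbf a)>0,\qquad\sigma(\mathbf b)=\tau\sigma(\mathbf a),\qquad\sigma(\mathbf a')=\lambda\sigma(\mathbf a),\qquad\sigma(\mathbf b')=\lambda\sigma(\mathbf b),$$

where $\lambda=\log(p_0p_1^\alpha)/\log(r_0r_1^\alpha)>1$. Since $\tau$ is irrational, $\Lambda=\mathbb Z\mathbf a+\mathbb Z\mathbf b$ and $\Lambda'=\mathbb Z\mathbf a'+\mathbb Z\mathbf b'$ both have rank two.

**Step 3: Every term of (12) with $j$ large has the same class in $\Gamma$ as some term of the opposite sign.** Let $K=1+\log_2d$ and $t=|e_k|$. Fix a term with $\sigma>2K$, and choose $J$ with $\nu J-K>\sigma$. Form the list consisting of $-Z_k$ and the $4J$ terms with $j\le J$. Its sum is $O(2^{-\nu Jt})$.

Multiplying by a power of $d$ with exponent $O_J(t)$ makes every entry an integer. The entry from $Z_k$ then has $[z]\le d^{\,t}$, and the others have $[z]=1$. Apply (E1) with $\varepsilon$ small in terms of $J$. For large $k$, every nondegenerate sublist satisfies

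$$|\text{sum}|\ \ge\ 2^{-Kt}\max|\text{entry}|.\tag{13}$$

Partition the list into minimal zero-sum blocks and a nondegenerate, possibly empty, remainder. By (13), entries of the remainder are $O(2^{-(\nu J-K)t})$. If a block contains $-Z_k$, deleting any other entry $z$ leaves a nondegenerate list with sum $-z$. Then (13) gives $|z|\ge2^{-Kt}Z_k\ge2^{-2Kt}$.

For large $k$, our term therefore lies in a block consisting only of units. That block contains a term of the opposite sign, and by (E2) their ratio lies in a fixed finite set. The same partner and ratio occur for infinitely many $k$, so the two classes agree.

**Step 4: $\Lambda=\Lambda'$.** The four families of terms in (12) have the following classes and signs:

$$
i_j\mathbf a+j\mathbf b\ \ (+),\qquad
\mathbf a'+i_j\mathbf a+j\mathbf b\ \ (-),\qquad
i_j\mathbf a'+j\mathbf b'\ \ (-),\qquad
\mathbf a+i_j\mathbf a'+j\mathbf b'\ \ (+).
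$$

Suppose all but finitely many members of the first family were matched with the second. Then $\mathbf a'=(i_j-i_{j-l})\mathbf a+l\mathbf b$ for a fixed $l$ and all large $j$. Since $\beta$ is irrational, $i_j-i_{j-l}$ is eventually constant only if $l=0$. This would give $\mathbf a'=0$, which is false.

So infinitely many members of the first family are matched with the third. These points are unbounded. They stay within bounded distance of the line through $\beta\mathbf a+\mathbf b$, and also of the line through $\beta\mathbf a'+\mathbf b'$, so the two lines coincide. As $\beta$ is irrational, the points are not all proportional, and $\Lambda$ and $\Lambda'$ span the same plane.

On this plane, define a linear functional $\psi$ by $\psi(\mathbf a)=1$ and $\psi(\mathbf b)=-\beta$. It vanishes on the common line. With $\lambda'=\psi(\mathbf a')$, we thus have $\psi(\mathbf b')=-\beta\lambda'$. A matched pair gives $i_j-j\beta=\lambda'(i_{j'}-j'\beta)$, so $\lambda'>0$.

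Where $\sigma$ is large, the first family consists of all points of $\Lambda$ with $0<\psi<1$. The third consists of all points of $\Lambda'$ with $0<\psi<\lambda'$. The other two families have $\psi>\epsilon$, where $\epsilon=\min(1,\lambda')$. By Step 3, $\Lambda$ and $\Lambda'$ have the same points in the half-strip where $0<\psi<\epsilon$ and $\sigma$ is large.

These points generate each lattice. Indeed, the fractional parts of $j\beta$ for large $j$ are dense, so every lattice vector with $|\psi|<\epsilon$ is a difference of two of them. Consecutive convergents of $\beta$ give a basis of such vectors. Hence $\Lambda=\Lambda'$.

**Step 5: $\alpha$ is quadratic with a negative conjugate.** Let $M$ be the matrix, in the basis $\mathbf a,\mathbf b$, of the map $\mathbf a\mapsto\mathbf a'$, $\mathbf b\mapsto\mathbf b'$. It is unimodular. It multiplies the independent functionals $\sigma$ and $\psi$ by $\lambda$ and $\lambda'$, so $\lambda\lambda'=1$. Thus $\lambda$ is a quadratic irrational with conjugate $1/\lambda$. Also $(\beta,1)$ is a $\lambda$-eigenvector of $M$, so $\beta\in\mathbb Q(\lambda)$.

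Fix a prime. Let $P$ and $R$ be the row vectors of its exponents in $(p_0,p_1)$ and $(r_0,r_1)$. Let $G_k$ have columns $e_k,e_{k+1}$. By the definition of $\Gamma$, the row vector $PG_k-RG_kM$ is eventually constant. Applying it to $(\beta,1)$ shows that

$$(P-\lambda R)(\beta e_k+e_{k+1})\quad\text{is eventually constant.}\tag{14}$$

Dividing by $|e_k|$ and taking the limit gives

$$P\cdot(1,\alpha)=\lambda\,R\cdot(1,\alpha).\tag{15}$$

So $P-\lambda R$ is a multiple of $(\alpha,-1)$, whose values on the $e_k$ tend to zero. The constant in (14) is therefore zero.

Since $r_0<1$, some prime has $R\ne0$. For that prime $P-\lambda R\ne0$, because $\lambda$ is irrational. Hence $\beta e_k+e_{k+1}$ is exactly proportional to $(1,\alpha)$ for large $k$ in the subsequence, and $\alpha\in\mathbb Q(\lambda)$.

Finally, let $\alpha'$ be the conjugate of $\alpha$. Conjugating (15) for every prime gives

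$$r_0r_1^{\alpha'}=\big(p_0p_1^{\alpha'}\big)^{\lambda}.$$

Suppose $\alpha'>0$. The left side exceeds $p_0p_1^{\alpha'}$, since $r_i>p_i$. The right side is less than $p_0p_1^{\alpha'}$, since $p_i<1$ and $\lambda>1$. This contradiction shows that $\alpha'<0$, so $\rho$ is a Sturm number. ∎
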